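# Sparse-Input Neural Networks in Polynomial Time: An Exponential Separation between Group Concave and Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave penalties are commonly thought to improve variable selection at the price of harder computation. We show that for neural networks trained by noisy gradient descent, concavity is what makes the computation feasible. With a group concave penalty on the input weights, a fully connected network of any fixed depth and constant width selects exactly the relevant variables among $d$ candidates, from $O(\log d)$ observations and in polynomial time. The guarantee concerns the last iterate. It allows ReLU activations, general sparse regression functions and dependent covariates, and it needs no curvature or irrepresentable condition. For the group logarithmic penalty, the exponent of the training time is arbitrarily close to the number $k$ of variables that must be discovered together, and this exponent is sharp. For SCAD and MCP, the exponent also grows with the width. In contrast, under every symmetric convex penalty, including the group LASSO, and over a polynomial range of noise levels, the same dynamics predicts a $k$-way interaction no better than a constant for time $\exp(d^c)$.

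## 1 Introduction

Many studies record far more covariates than subjects, while the outcome depends on a few covariates in an unknown nonlinear way. Sparse-input neural networks address this problem by penalizing, as one group, the weights that leave each input node (Feng & Simon, 2017).

The choice of penalty is well understood in linear regression. The LASSO is convex but biased. The smoothly clipped absolute deviation (SCAD; Fan & Li, 2001) and the minimax concave penalty (MCP; Zhang, 2010) reduce the bias and select variables under weaker design conditions, but they give up convexity (Loh & Wainwright, 2017).

For neural networks, selection guarantees mostly concern an exact minimizer or a posterior distribution (Dinh & Ho, 2020; Sun et al., 2022). Luo & Halabi (2025) proposed group concave penalties. Under curvature conditions, they showed that the oracle estimator is a stationary point of their objective. They left open whether a good solution can be computed, and they observed that training from the null model tends to get stuck. Tsikouras et al. (2025) and Ruan et al. (2025) showed that suitable stationary points of population objectives discard independent Gaussian noise variables. This does not ensure that all relevant variables are found.

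A separate literature studies gradient training on sparse functions of independent inputs. There the difficulty is governed by the *leap*, the number of variables that must be discovered at once (Abbe et al., 2023). For leap $k$, correlational query algorithms with constant tolerance need order $d^k$ queries (Joshi et al., 2024). Guarantees for standard dense networks on parities use polynomially many observations (Barak et al., 2022; Kou et al., 2024). Logarithmic sample sizes have been reached with sparsely initialized networks of width about $d^k$ (Edelman et al., 2023), and with networks wired to simulate another algorithm (Abbe et al., 2021).

In this paper, we analyze the objective of Luo & Halabi under gradient descent with Gaussian noise. All layers are trained together, with constant tuning parameters. Our contributions are as follows.

- **Exact selection in polynomial time.** A group concave penalty recovers the support from $O(\log d)$ observations, for dependent covariates and any fixed depth. To our knowledge, this is the first such guarantee for gradient training of a standard network.
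- **A sharp exponent.** With the logarithmic penalty, the training time is $d^{k+O(\eta)}$ for a tuning parameter $\eta$ that may be arbitrarily small. Here $k$ extends the leap to dependent covariates. We prove a matching lower bound on parities.
- **An exponential separation.** Under any symmetric convex penalty, the same dynamics fails on parities for time $\exp(d^c)$, at all the noise levels specified in Theorem 4.4.
- **A cost of flat tails.** With our tuning, SCAD and MCP also succeed in polynomial time, but they need time at least $d^{m-1}$ at width $m$.

The proofs build on several earlier ideas. Dalalyan & Tsybakov (2012) combined heavy-tailed priors with Langevin dynamics, and Castillo et al. (2015) showed that Laplace priors give poor posteriors in linear models. We use low-loss paths through spare hidden units (Freeman & Bruna, 2017; Kuditipudi et al., 2019), the passage from paths to functional inequalities (Holley et al., 1989; Yang et al., 2016), and local stationarity in place of mixing (Balasubramanian et al., 2022; Liu et al., 2024). The lower bounds use free-energy barriers, as in Ben Arous et al. (2020).

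Section 2 describes the model and penalties, and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Method

### 2.1 Problem setup

We observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^d$. The loss is either $\ell(u,y)=(y-u)^2$ or, for $Y\in\{0,1\}$, $\ell(u,y)=\log(1+e^u)-yu$. Both losses are nonnegative and satisfy $0\le \partial_u^2\ell\le2$. The risk is $R(f)=\mathbb E\,\ell(f(X),Y)$. Its minimizer $f^*$ depends on an unknown set $S$ of $s$ covariates, which we wish to recover.

### 2.2 Proposed framework

Let
$$f_w=L_D\circ\sigma\circ L_{D-1}\circ\cdots\circ\sigma\circ L_0$$
be a network with affine maps $L_i$ and $D\ge1$ hidden layers of width $m\ge2$. Write $w=(W,\theta)$, where $W\in\mathbb R^{m\times d}$ is the input weight matrix, with columns $W_j$, and $\theta$ contains all other parameters. The *output layer* consists of the $m+1$ parameters of $L_D$.

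With $\mathbb P_n$ the empirical mean and $\|\cdot\|$ the Euclidean norm, the objective is
$$F(w)=\mathcal L_n(w)+\Psi(W)+\alpha\|w\|^2,\qquad \mathcal L_n(w)=\mathbb P_n\,\ell(f_w(X),Y).\tag{1}$$

### 2.3 Concave and convex regularization

A group concave penalty has the form $\Psi(W)=\sum_j\rho(\|W_j\|)$. Fix $\eta\in(0,1/2)$, put $\kappa=d^{-1-\eta}$, and let $\beta$ be the inverse noise level of Section 3. We consider two choices.

- **Logarithmic penalty** (Candès et al., 2008):
$$\rho(t)=\frac{m+1}{\beta}\log(1+t/\kappa).$$
- **SCAD or MCP:**
$$\rho(t)=\frac{(m+1)\log(1/\kappa)}{\beta}\,\varphi(t/\kappa).$$
Here $\varphi$ is a fixed SCAD or MCP function, rescaled to reach its maximum value $1$ at $t=1$.

We compare these with *symmetric convex* penalties. These are convex functions $\Psi\ge0$ that are unchanged when columns are permuted or one column changes sign. Examples are the LASSO, the group LASSO, the sparse group LASSO, the elastic net, and $\Psi=0$.

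## 3 Implementation

### 3.1 Noisy gradient descent

With step size $\gamma$ and independent standard Gaussian vectors $\xi^i$, the update is
$$w^{i+1}=w^i-\gamma\nabla F(w^i)+\sqrt{2\gamma/\beta}\,\xi^i.\tag{2}$$
The gradient exists almost everywhere and is computed by back-propagation. We measure training time in the continuous version of (2),
$$dw_t=-\nabla F(w_t)\,dt+\sqrt{2/\beta}\,dB_t.\tag{3}$$
Put $\tau=1/\log d$. The selected set is $\hat S(w)=\{j:\|W_j\|>\tau\}$, and we call the corresponding columns *active*.

### 3.2 Initialization

Every penalty is initialized by the same rule. Define the probability measure
$$\nu(dw)\propto\exp\{-\beta[\Psi(W)+\alpha\|w\|^2]\}\,dw .$$
We draw $w_0$ from $\nu$, and redraw until $\mathcal L_n(w_0)\le\mathcal L_n(0)+1/\beta$. For the concave penalties, the columns are independent and spherically symmetric under $\nu$, and the expected number of draws is bounded (Lemma A.3).

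## 4 Theoretical Properties

### 4.1 Preliminaries and notation

All limits are taken as $d\to\infty$. The constants in the following conditions do not depend on $d$.

**Condition 4.1 (Data).** Each $X_j$ has bounded sub-Gaussian norm, and $\mathbb EY^2<\infty$. The law of $(X_S,Y)$ is fixed. A square-integrable function $f^*$ of $X_S$ minimizes $R$ over all square-integrable functions of $X$.

This condition places no restriction on the dependence among the covariates. The function $f^*$ need not be smooth or representable by a network.

**Condition 4.2 (Activation).** The function $\sigma$ is Lipschitz and not linear, and $\sigma(0)=0$.

ReLU, tanh and GELU all qualify.

**Condition 4.3 (Leap at most $k$, with $1\le k\le s$).** There are $\Delta>0$ and a fixed finite family $\mathcal G$ of square-integrable functions with the following property. Each $g\in\mathcal G$ depends on a set $A(g)\subseteq S$ of covariates. Whenever $S\not\subseteq J$ and $f$ is a square-integrable function of $X_J$, some $g\in\mathcal G$ and $u\in[0,1]$ satisfy
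$$|A(g)\setminus J|\le k,\qquad R(uf+g)\le R(f)-\Delta .$$

In words, a predictor that misses a relevant variable can be improved by adding at most $k$ variables. The condition involves neither the network nor the algorithm.

**Proposition 4.1.** *Condition 4.3 holds in each of the following cases.*

*(a) Every function that omits a variable of $S$ has risk at least $R(f^*)+\Delta_0$, for a fixed $\Delta_0>0$, and $f^*$ is a finite sum of square-integrable functions of at most $k$ variables of $S$. The last requirement always holds with $k=s$.*

*(b) The loss is squared error and the covariates are independent. The nonzero ANOVA components of $f^*$ cover $S$, and they can be ordered so that each introduces at most $k$ new variables.*

Additive models therefore have $k=1$ under any design in which each relevant variable is indispensable. For independent centered covariates, $X_1+X_1X_2$ has $k=1$ and $X_1X_2$ has $k=2$.

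### 4.2 Guarantees for selection and prediction

Let $\Gamma=1$ for the logarithmic penalty, and $\Gamma=\kappa^{1-m}=d^{(1+\eta)(m-1)}$ for SCAD and MCP.

**Theorem 4.2.** *Suppose Conditions 4.1–4.3 hold. Fix the depth $D$ and $\varepsilon>0$, and use a concave penalty from Section 2.3 with $\beta=b\log d$. Choose $b$ sufficiently large, then $\alpha>0$ sufficiently small, and then $m$ sufficiently large, all independently of $d$. There is a constant $C$ such that, for $n\ge C\log d$ and uniformly over*
$$t\ \ge\ T^*:=\Gamma\,d^{\,k+(k+1)\eta},$$
*we have*
$$\Pr\big(\hat S(w_t)=S\ \text{ and }\ R(f_{w_t})\le R(f^*)+\varepsilon\big)\to1 .$$

The probability is over the data, the initialization and the training noise. No stopping rule or choice among iterates is needed. Refitting on $\hat S(w_t)$ gives the oracle estimator with probability tending to one.

For the logarithmic penalty, the exponent does not depend on $s$, the depth, the width or the accuracy. The method is thus much faster than a search over all supports when $k<s$.

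**Corollary 4.3.** *Suppose also that $n\le d$, and that $\sigma'$ is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. There is an absolute constant $C_1$ such that the conclusion of Theorem 4.2 holds for (2), with step size $\gamma=d^{-C_1}(T^*)^{-12}$, after $\lceil T^*/\gamma\rceil$ iterations.*

The number of iterations is $d^{O(k)}$ for the logarithmic penalty and $d^{O(k+m)}$ for SCAD and MCP. Each iteration costs $O(nd)$ operations.

### 4.3 Lower bounds

Consider the parity model with squared loss:
$$X\sim N(0,I_d),\qquad Y=\operatorname{sign}\Big(\prod_{j\in S}X_j\Big)+\zeta,\qquad |S|=k,\tag{4}$$
where $\zeta\sim N(0,1)$ is independent of $X$. Theorem 4.2 applies to this model. The optimal risk is $1$, and the zero function has risk $2$.

**Theorem 4.4.** *In model (4), fix any depth, any width $m\ge2$, and any activation satisfying Condition 4.2. With probability tending to one,*
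$$R(f_{w_t})\ge2-o(1)\qquad\text{for all }t\le T,$$
*in each of the following cases.*

*(a) The penalty is logarithmic, $\beta=b\log d$, the constants $b,\alpha>0$ are fixed, $n\ge C\log d$ for a large enough $C$, and $T=d^{\,k-3\eta}$.*

*(b) The penalty is SCAD or MCP as in Section 2.3, with $\beta,\alpha,n$ as in (a), and $T=d^{\,m-1}$.*

*(c) The penalty is symmetric convex, and $T=\exp(d^{\eta/(5k)})$. For a fixed $A$, we have $\|\nabla\Psi(W)\|\le d^A(1+\|W\|)$ and $d^{-A}\le\alpha\le d^A$. The noise level satisfies either*
$$\text{(c1)}\quad 1\le\beta\le\min(n/8,\ d^{\,k-\eta}),\qquad\text{or}\qquad\text{(c2)}\quad 1\le\beta\le d^{\,1/2-\eta}.$$

*Moreover, consider (a), (b), or (c1) with bounded $\sigma$ and fixed $\alpha$. For each $t\le T$, any selection rule that is a permutation-equivariant function of the input weights at time $t$ returns $S$ with probability tending to zero.*

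Part (a) shows that the exponent in Theorem 4.2 is sharp. Part (c) is the separation. At $\beta=b\log d$, a concave penalty succeeds with $O(\log d)$ observations in polynomial time. Symmetric convex penalties fail for stretched-exponential time, however large the sample. Lowering the noise in proportion to the sample size does not help them while $\beta\le d^{k-\eta}$.

## 5 Discussion

The three behaviors have a common explanation. A penalty must keep nearly all $d$ columns small, while allowing a few of them to become large. A convex penalty makes $\nu$ log-concave, so a column is exponentially unlikely to exceed its typical size by a large factor. A concave penalty makes such excursions only polynomially rare. SCAD and MCP are flat outside a small ball, which a diffusing column in $\mathbb R^m$ rarely enters or leaves. The logarithmic penalty acts at every scale and avoids this bottleneck.

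The results have several limitations. The support size is fixed, and the constants depend on $f^*$ and may be very large, so we make no claim about practical running times. The concave penalties are much steeper at the origin than under the usual tuning.

The noise is essential to our argument. The iterate behaves like a draw from a tempered posterior and need not minimize (1). Theorem 4.4 concerns the dynamics (3) in the stated noise ranges. It does not cover colder dynamics or proximal methods with large steps, and part (b) concerns only our tuning. The noise-free backward path of Luo & Halabi and the Cox loss remain open.

## Appendix A: Proofs

Constants $c,C>0$ do not depend on $d$ or $n$, and inequalities are asserted for large $d$.

### A.1 Foundational lemmas

Define
$$\tilde\pi=e^{\beta(\mathcal L_n(0)-\mathcal L_n)}\nu,\qquad Z=\nu\{\mathcal L_n\le\mathcal L_n(0)+1/\beta\},$$
and let $\pi$ be $\tilde\pi$ normalized to a probability measure. Let $\mu_t$ be the law of $w_t$ given the data.

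Since $F$ is locally Lipschitz and $e^{-\beta F}$ is integrable, (3) defines a nonexplosive diffusion that is reversible for $\pi$. Its Dirichlet form is $\beta^{-1}\mathcal D$, where $\mathcal D(\phi)=\int\|\nabla\phi\|^2d\pi$. Smooth compactly supported functions are dense in its domain (Fukushima et al., 2011).

**Lemma A.1.** *For any data and any of the penalties:*

*(i) $Z\ge\frac12\nu(\beta\,\mathbb P_nf_w^2\le1)$, and $\mu_t\le(e/Z)\tilde\pi$ for all $t$.*

*(ii) If $\beta\ge1$ and $\psi$ is $\Lambda$-Lipschitz with values in $[0,1]$, then*
$$\Pr\Big(\max_{t\le T}\psi(w_t)=1\ \Big|\ \text{data}\Big)\le Z^{-1}\big[\nu(\psi>0)+CT\Lambda^2\,\tilde\pi(0<\psi<1)\big].$$

*Proof.* (i) We have $\ell(u,y)\le\ell(0,y)+\partial_u\ell(0,y)u+u^2$. Negating the output layer preserves $\nu$ and changes the sign of $f_w$. This gives the bound on $Z$. The bound on $\mu_t$ holds at $t=0$ by construction, and it persists because $\tilde\pi$ is invariant.

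(ii) The forward–backward martingale decomposition (Lyons & Zheng, 1988) and Doob's inequality give, for the process started from $\pi$,
$$\mathbb E\max_{t\le T}|\psi(w_t)-\psi(w_0)|^2\le CT\beta^{-1}\mathcal D(\psi).$$
Also $\mu_0(\psi>0)\le\nu(\psi>0)/Z$, and $\nabla\psi=0$ almost everywhere outside $\{0<\psi<1\}$. Apply (i) and Markov's inequality. ∎

Put
$$\|w\|_*=\sum_j\|W_j\|+\|\theta\|,\qquad \mathcal N(w)=\sum_j\min(\|W_j\|/\tau,1),$$
and let $\Omega(K,N)=\{\|w\|\le K,\ \mathcal N(w)\le N\}$. On this set at most $N$ columns are active, and the norms of the other columns sum to at most $N\tau$. Hence $\|w\|_*\le(\sqrt N+1)K+N\tau$.

**Lemma A.2.** *There is a constant $B$, depending only on Condition 4.1, with the following property. Fix $K,N,M,\delta$ and $m$. If $n\ge C\log d$ with $C$ large enough, then with probability tending to one:*

*(i) $\max_j\mathbb P_nX_j^2$, $\mathbb P_nY^2$ and $\mathcal L_n(0)$ are at most $B$.*

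*(ii) On $\{\|w\|_*\le M\}$, the map $w\mapsto f_w$ is Lipschitz from $\|\cdot\|_*$ to both the population and the empirical $L^2$ norms. The functions $R(f_w)$ and $\mathcal L_n(w)$ are also Lipschitz. These Lipschitz constants do not depend on $m$.*

*(iii) $|\mathcal L_n(w)-R(f_w)|\le\delta$ on $\Omega(K,N)$.*

*Proof.* Part (i) follows from Bernstein's inequality and the law of large numbers.

In either $L^2$ norm, $WX$ has norm at most $C\sum_j\|W_j\|$. Each later layer has operator norm at most $M$, and $\sigma$ is Lipschitz with $\sigma(0)=0$. Induction over the layers gives the first claim in (ii). The other claims follow from Cauchy–Schwarz and
$$|\ell(u,y)-\ell(u',y)|\le2(1+|y|+|u|+|u'|)\,|u-u'|.$$

For (iii), each point of $\Omega(K,N)$ is within $N\tau$, in $\|\cdot\|_*$, of a point with at most $N$ nonzero columns. By (ii), it suffices to treat a net of $Cd^N$ such points. At each of them, $f_w(X)$ has bounded sub-Gaussian norm.

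For the squared loss, truncate $Y$ at a large constant in the term $Yf_w$. The error is uniformly small by Cauchy–Schwarz and the law of large numbers. The term $\mathbb P_n\ell(0,Y)$ converges and does not involve $w$. All remaining terms are sub-exponential, so Bernstein's inequality and a union bound finish the proof. ∎

For the concave penalties, set $\beta=b\log d$ and $q(t)=e^{-\beta\rho(t)}$. Their definitions give
$$q(t)\ge c\ \ (t\le\kappa\tau),\qquad q(t)\le\min\Big\{1,\Big(\frac{\kappa}{\min(t,1)}\Big)^{m+1}\Big\},\qquad q(t)\ge c\kappa^{m+1}\ \ (t\le C).\tag{5}$$

**Lemma A.3.** *For a concave penalty with fixed $b,\alpha,m$:*

*(i) $\nu(\|W_j\|>r)\le d^{o(1)}\kappa/r$, uniformly over $0<r\le1$.*

*(ii) For each $A>0$ there are $K,N$, independent of $m$, with $\nu(\Omega(K,N)^c)\le d^{-A}$.*

*(iii) $Z\ge c$ on the event in Lemma A.2(i).*

*Proof.* The density of $W_j$ is proportional to $q(\|v\|)e^{-\alpha\beta\|v\|^2}$. By (5), its normalizing constant is at least $c(\kappa\tau)^m$, and its unnormalized mass outside radius $r$ is at most $C\kappa^{m+1}/r$. This proves (i).

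Integrating (i) gives $\mathbb E_\nu\mathcal N\le d^{-\eta+o(1)}$. Chernoff's bound then gives $\nu(\mathcal N>N)\le d^{-N\eta+o(1)}$. Since $q$ is nonincreasing, $\|W_j\|$ is stochastically dominated by the norm of a $N(0,I_m/(2\alpha\beta))$ vector. Thus each of $\|W_j\|$ and $\|\theta\|$ exceeds $K_1\ge1$ with probability at most $Cd^{-b\alpha K_1^2/2}$. Outside all these events, $\|w\|^2\le(N+1)K_1^2$. Taking $N$ and $K_1$ large proves (ii).

With $\nu$-probability tending to one, $\mathcal N<1$ and the hidden-layer part of $\theta$ has norm at most one. Then $\mathbb P_nf_w^2$ is at most $C$ times the squared norm of the output layer. That layer is independent of the other parameters and has law $N(0,I_{m+1}/(2\alpha\beta))$. Lemma A.1(i) gives (iii). ∎

The next lemma bounds the costs of activating and deactivating one column.

**Lemma A.4.** *Let $\omega(t)=t^{m-1}q(t)$. For every continuously differentiable $G$,*
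$$\int_0^\tau G^2\omega\le\kappa^{-1}d^{o(1)}\Big(\int_\tau^{2\tau}G^2\omega+\Gamma\int_0^{2\tau}G'^2\omega\Big),\tag{6}$$
$$\int_{\tau/2}^{2\tau}G^2\omega\le d^{o(1)}\Big(\kappa\int_0^{2\tau}G^2\omega+\Gamma\int_0^{2\tau}G'^2\omega\Big).\tag{7}$$

*Proof.* Let $I_0=[\kappa\tau/2,\kappa\tau]$. By (5),
$$\int_0^{2\tau}\omega\le C\kappa^m,\qquad\int_{I_0}\omega\ge\kappa^md^{-o(1)},\qquad \omega=\kappa^{m+1}d^{o(1)}\ \text{ on }[\tau/2,2\tau].$$
We also have
$$\omega\ge\Gamma^{-1}\kappa^{m+1}d^{-o(1)}\quad\text{on }[\kappa\tau/2,2\tau].\tag{8}$$
For SCAD and MCP, this follows from $q\ge\kappa^{m+1}$. For the logarithmic penalty, $\omega(t)\ge c\kappa^{m+1}t^{-2}$ when $t\ge\kappa$, and $\omega(t)\ge ct^{m-1}$ when $t\le\kappa$.

It follows that $\int_0^r\omega\le\Gamma\kappa^{-1}d^{o(1)}\omega(r)$ for all $r\le2\tau$. For $r\le\kappa\tau$, this uses $c\le q\le1$ in place of (8).

For $t,t'\le2\tau$, Cauchy–Schwarz gives
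$$G(t)^2\le2G(t')^2+\int_{\min(t,t')}^{2\tau}G'^2 .$$
To obtain (6), integrate against $\omega(t)$ over $[0,\tau]$, average $t'$ over $[\tau,2\tau]$ with weight $\omega$, and apply Fubini's theorem. To obtain (7), integrate $t$ over $[\tau/2,2\tau]$, average $t'$ over $I_0$, and apply (8). ∎

### A.2 Proof of Proposition 4.1

(a) Write $f^*=\sum_{l=1}^rf_l$ and $V=r^{-1}\sum_l\mathbb E(rf_l-f^*)^2$. For $\vartheta\in(0,1]$, let $\bar f=(1-\vartheta)f+\vartheta f^*$. Then
$$(1-\vartheta)f+\vartheta rf_l=\bar f+\vartheta(rf_l-f^*).$$
Expand the risk around $\bar f$ and average over $l$. The linear terms cancel, so the average risk is at most
$$R(\bar f)+\vartheta^2V\le R(f)-\vartheta\Delta_0+\vartheta^2V.$$
Take $\vartheta$ small, $u=1-\vartheta$, and $\mathcal G=\{\vartheta rf_l\}$.

(b) Let $f_l$ be the first component whose variables are not all in $J$. It has at most $k$ variables outside $J$, and $\mathbb E(f_l\mid X_J)=0$. Hence $R(f+f_l)=R(f)-\mathbb Ef_l^2$. ∎

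### A.3 Proof of Theorem 4.2

We show that any distribution with small Dirichlet energy relative to $\pi$ gives little mass to incorrect networks. We then show that $\mu_t$ has small energy.

Write $H=\mathcal L_n+\alpha\|w\|^2$, so that $\pi$ has density proportional to $e^{-\beta H}\prod_jq(\|W_j\|)$. For a smooth test function $\phi$, write
$$\mathsf m(E)=\int_E\phi^2d\pi,\qquad \mathsf m_{\rm all}=\int\phi^2d\pi,\qquad \mathcal D=\mathcal D(\phi).$$

**Step 1: Choice of constants.** Let
$$\Delta'=\min(\Delta/2,\varepsilon,1),\qquad b\ge(2s+2)/\Delta',\qquad\delta=\eta/(10b).$$
Let $\mathcal G^+=\mathcal G\cup\{f^*\}$, with $A(f^*)=S$.

Since $(\partial_u\ell)^2\le4\ell$, the functional $\sqrt R$ is 1-Lipschitz in $L^2$. Choose $\delta_1>0$ so that an $L^2$ perturbation of size $\delta_1$ raises any risk of at most $B+3$ by at most $\delta$.

Each $g\in\mathcal G^+$ is within $\delta_1$, in $L^2$, of a depth-$D$ network $\tilde g$ with inputs $A(g)$ and zero output bias. To see this, recall that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991, Theorem 1). Apply this to $\sigma(\cdot+a)-\sigma(\cdot)$, which is bounded, and is nonconstant for some $a$. Further layers are added by approximating the identity in $L^2$ of the law of the previous output.

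Let these finitely many networks have width $m_0$ and parameter norm at most $M_0$, where $M_0\ge1$. Take $\alpha\le\delta/M_0^2$. Choose $K,N$ from Lemma A.3(ii) with $A=bB+1$, and define
$$\begin{aligned}\Omega&=\Omega(K,N)\cap\{R(f_w)\le B+2\},\\ \Omega'&=\Omega(K+1,N+s)\cap\{R(f_w)\le B+3\},\\ \Omega^+&=\Omega(K+M_0+3,\ N+2s+1).\end{aligned}$$
None of these constants depends on $m$, which is chosen in Step 2.

We work on the event of Lemma A.2 for $\Omega^+$, with $M$ large enough to cover a unit $\|\cdot\|_*$-neighborhood of $\Omega^+$. By Lemmas A.1 and A.3, $\mu_t\le Ce^{\beta(B-\mathcal L_n)}\nu$. Therefore
$$\mu_t(\Omega^c)\le C(d^{-1}+d^{-b})\qquad\text{for all }t.\tag{9}$$

**Step 2: Paths through spare units.** Suppose that $w\in\Omega'$, $g\in\mathcal G^+$ and $u\in[0,1]$ satisfy
$$A(g)\subseteq\hat S(w),\qquad v:=R(f_w)-R(uf_w+g)\ge0.$$
For large $m$, we construct a path of two line segments, starting at $w$, with these properties:

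- It moves only $\theta$ and the columns in $A(g)$. Every moved column keeps norm at least $\tau/2$.
- Along the path, $H\le H(w)+5\delta$. At its end, $H\le H(w)+5\delta-v$.

Take $L=\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ unit indices, using the same blocks in every hidden layer. For a block $I$, let $w^I$ contain the incoming weights, outgoing weights and biases of its units. Each parameter belongs to at most two blocks. Hence some block satisfies
$$\frac{\|w^I\|^2}{(K+1)^2}+\sum_{j\in A(g)}\frac{\|W_j^I\|^2}{\|W_j\|^2}\le\frac{s+2}{L}.\tag{10}$$
Obtain $\bar w$ from $w$ by setting $w^I$ and all inactive columns to zero. Then
$$\|w-\bar w\|_*\le(N+s)\tau+(\sqrt{N+s}+1)\|w^I\|.$$
This is as small as desired when $m$ and $d$ are large.

We first describe a path from $\bar w$. Its first segment inserts the hidden parameters of $\tilde g$ into block $I$. The block is disconnected from the output, so the network function does not change. Its second segment multiplies the old output layer by $u$ and inserts the output weights of $\tilde g$. The function then moves linearly from $f_{\bar w}$ to $uf_{\bar w}+\tilde g$. By convexity, its risk is at most the larger of the two endpoint risks. Throughout, the ridge term is at most $\alpha\|w\|^2+\delta$.

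Now translate this path by $w-\bar w$. By (10), each column in $A(g)$ has at least half of its norm outside block $I$, and that part does not move. This proves the first property.

For the second property, the errors are $\delta$ from the ridge term, $\delta$ from replacing $g$ by $\tilde g$, and $2\delta$ from comparing $\mathcal L_n$ with $R$. The errors from replacing $w$ by $\bar w$ total at most $\delta$ when $m$ is large, because the Lipschitz constants in Lemma A.2 do not depend on $m$. Fix such an $m$.

Finally, suppose $u=0$ and $j\in\hat S(w)\setminus S$. We may append a third segment that shrinks $W_j$ radially to norm $\tau$. Scale the $j$th column of the untranslated path by the same factor. Its network function stays equal to $\tilde g$, its ridge term does not increase, and the distance between the two paths does not increase. So the bounds on $H$ remain valid.

**Step 3: From paths to inequalities.** Suppose every point of a set $E$ has such a path with $v\ge v_0$. Suppose also that all moved columns belong to one fixed set of at most $s+1$ indices. Let $E'$ contain the $\tau/4$-neighborhood of each endpoint. Then
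$$\mathsf m(E)\le d^{\eta/2+o(1)}\big[d^{-bv_0}\,\mathsf m(E')+\mathcal D\big].\tag{11}$$

To prove this, write a path as $w+z(a)$, $0\le a\le3$. The displacement $z$ is bounded and lies in a fixed space of bounded dimension. Round the coordinates of its vertices toward zero to multiples of $c\tau$, so that no point moves by more than $\tau/4$. There are only $d^{o(1)}$ rounded displacements.

Rounding changes $\beta H$ by $O(\beta\tau)=O(1)$. Every moved column has norm in $[\tau/4,C]$, where $q=\kappa^{m+1}d^{o(1)}$ by (5). Since $5b\delta=\eta/2$, the density of $\pi$ satisfies
$$\pi(w)\le d^{\eta/2+o(1)}\pi(w+z(a)),$$
with an additional factor $d^{-bv_0}$ at $a=3$. Moreover,
$$\phi(w)^2\le2\phi(w+z(3))^2+C\int_0^3\|\nabla\phi(w+z(a))\|^2da .$$
For each rounded $z$, integrate over the points for which these density bounds hold and $w+z(3)\in E'$. Translation preserves Lebesgue measure, so summing over $z$ gives (11).

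**Step 4: Missing variables and excess risk.** Let $\mathcal I$ be the set of $w\in\Omega'$ for which Step 2 applies with $v\ge\Delta'$. By (11),
$$\mathsf m(\mathcal I)\le d^{\eta/2+o(1)}\big[d^{-2s-2}\,\mathsf m_{\rm all}+\mathcal D\big].\tag{12}$$
If $w\in\Omega$ has $S\subseteq\hat S(w)$ and excess risk above $\varepsilon$, then $w\in\mathcal I$. Indeed, we can take $g=f^*$ and $u=0$.

Next let $\mathcal B_1=\{w\in\Omega:S\not\subseteq\hat S(w)\}$. For $w\in\mathcal B_1$, set the inactive columns to zero and apply Condition 4.3 to the resulting function, with $J=\hat S(w)$. This gives $g$, $u$, and a set $U=A(g)\setminus\hat S(w)$ of at most $k$ indices.

Replace the columns in $U$ by arbitrary vectors with norms in $(\tau,2\tau]$. All these changes are $o(1)$ in $\|\cdot\|_*$. The resulting point therefore belongs to $\mathcal I$.

Split $\mathcal B_1$ according to $U\subseteq S$, and condition on all parameters outside the columns in $U$. As these columns range over balls of radius $2\tau$, the function $\beta H$ varies by $O(1)$. We may thus apply (6), in polar coordinates, to each column of $U$ in turn. This gives
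$$\mathsf m(\mathcal B_1)\le d^{k(1+\eta)+o(1)}\big[\mathsf m(\mathcal I)+\Gamma\mathcal D\big].\tag{13}$$

**Step 5: False positives.** For $j\notin S$, let $E_j=\{w\in\Omega:S\cup\{j\}\subseteq\hat S(w)\}$. Use the three-segment path with $g=f^*$ and $u=0$. Here $v\ge0$, because $f^*$ minimizes the risk.

We can apply (11) with $E'=\{w\in\Omega^+:\tau/2\le\|W_j\|\le2\tau\}$. Applying (7) to column $j$, conditionally on the other parameters, then gives
$$\mathsf m(E_j)\le d^{\eta/2+o(1)}\big[\kappa\,\mathsf m_{\rm all}+\Gamma\mathcal D\big].\tag{14}$$

Let $\mathcal B$ be the set of $w\in\Omega$ for which $\hat S(w)\ne S$ or the excess risk exceeds $\varepsilon$. Sum (14) over $j$, use $d\kappa=d^{-\eta}$, and combine with (12) and (13). We obtain
$$\mathsf m(\mathcal B)\le d^{-\eta/3}\,\mathsf m_{\rm all}+\Gamma\,d^{\,k(1+\eta)+2\eta/3}\,\mathcal D .\tag{15}$$
By density, (15) holds for every $\phi$ in the domain of the Dirichlet form.

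**Step 6: The last iterate.** Let $P_t$ be the semigroup of (3), and $\mathcal A$ its generator. Put $h_t=1+d\mu_t/d\pi$, so that $h_t=P_th_0$ and $1\le h_t\le Cd^{bB}$. For $p=1+1/\log d$, with norms in $L^p(\pi)$,
$$\|h_t\|_p^p\le\|h_0\|_\infty^{p-1}\|h_0\|_1\le C.$$

For $1<p\le2$, every symmetric Markov semigroup extends to an analytic contraction semigroup on $L^p$ in the sector $|\arg z|<\pi(1-1/p)$ (Stein, 1970; Liskevich & Perelmuter, 1995). Cauchy's estimate therefore gives
$$\|\mathcal Ah_t\|_p\le\frac{C\|h_0\|_p}{(p-1)t}.$$
Take $\phi=h_t^{p/2}$. The chain rule and Hölder's inequality yield
$$\mathcal D(\phi)=\frac{\beta p^2}{4(p-1)}\int h_t^{p-1}(-\mathcal Ah_t)\,d\pi\le\frac{C(\log d)^3}{t}.$$
Since $h_t\ge1$, we have $\mu_t(\mathcal B)\le\mathsf m(\mathcal B)$. By (15), this is at most $d^{-\eta/3+o(1)}$ for all $t\ge T^*$. Together with (9), this proves the theorem. ∎

### A.4 Proof of Corollary 4.3

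Let $T=\gamma\lceil T^*/\gamma\rceil$. Use Lemma A.3(ii) with $A$ large, and apply Lemma A.1(ii) to a cutoff of $\|w\|$. This gives a constant $K$ such that (3) stays in $\{\|w\|<K\}$ up to time $T$, with probability tending to one.

Multiply $-\nabla F$ by a Lipschitz cutoff that equals one on this ball and zero outside radius $K+1$. Call the resulting drift $V$. On the event in Lemma A.2(i), every observation has norm $O(d)$, so $\|V\|\le d^3$. Below, the exponents in $d^{O(1)}$ are absolute constants.

Let $r=\gamma^{1/3}$, and take $C_1$ large enough that $r\le d^{-8}$. Call $w$ *regular* if every column has norm at least $r$, and every pre-activation on the sample has absolute value at least $r$. Within distance $rd^{-O(1)}$ of a regular point no kink is crossed, and $V$ is $(d^{O(1)}/r)$-Lipschitz.

Consider the diffusion with drift $V$ over an interval of length $r$. Its likelihood ratio with respect to the driftless process has second moment at most $e^{\beta d^6r/2}\le2$. Under the driftless law, each pre-activation is its own Gaussian bias plus an independent term. A union bound shows that the endpoint is then irregular with probability at most $d^{O(1)}r^{1/2}$. By Cauchy–Schwarz,
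$$\Pr(w_t\text{ is not regular})\le d^{O(1)}r^{1/4}\qquad(t\ge r).$$

Let $\underline t=\gamma\lfloor t/\gamma\rfloor$. Since $\mathbb E\|w_t-w_{\underline t}\|^2\le d^{O(1)}\gamma$, it follows that
$$\mathbb E\|V(w_t)-V(w_{\underline t})\|^2\le d^{O(1)}(r^{1/4}+\gamma/r^2)\qquad(\underline t\ge r).$$
By Girsanov's theorem, the relative entropy between this diffusion and its interpolated Euler scheme is
$$\frac\beta4\int_0^T\mathbb E\|V(w_t)-V(w_{\underline t})\|^2dt\le d^{O(1)}T\gamma^{1/12}.$$
This tends to zero when $C_1$ is large. By Pinsker's inequality, the two path laws are close in total variation. In particular, the Euler scheme also stays in the ball with probability tending to one, and there it coincides with (2). ∎

### A.5 Proof of Theorem 4.4

Define
$$\operatorname{dep}(W)=\mathbb E\big[\mathbb E(f^*\mid WX)^2\big].$$
Every network is a function of $WX$, so $R(f_w)\ge2-\operatorname{dep}(W)$. Let $\Pi$ project onto the row space of $W$, and let $s_{\min}(W)$ be the $m$th singular value. Then
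$$p_j:=\|\Pi e_j\|^2\le\|W_j\|^2/s_{\min}(W)^2.$$

**Lemma A.5.** *We have*
$$\operatorname{dep}(W)\le\Big(\sum_{j\in S}p_j\Big)^k,\qquad\operatorname{dep}(W)\le C\min_{j\in S}p_j^{1/2}.$$
*If $\beta\le n/8$, then for each fixed $w$,*
$$\mathbb E_{\rm data}\,e^{\beta(\mathcal L_n(0)-\mathcal L_n(w))}\le e^{4\beta\operatorname{dep}(W)}.\tag{16}$$

*Proof.* Let $\Pi_S$ be the coordinate projection onto $S$. On the $l$th Wiener chaos of $X_S$, conditional expectation given $\Pi X$ has norm at most $\|\Pi\Pi_S\|_{\rm op}^l$, and it preserves the chaos order (Janson, 1997, Chapter 4). The function $f^*$ is odd in each of its $k$ variables, so it has no component of order below $k$. Since $\|\Pi\Pi_S\|_{\rm op}^2\le\sum_{j\in S}p_j$, the first bound follows.

For the second bound, fix $j\in S$ with $p_j<1$. Let $O$ be the reflection along $(I-\Pi)e_j$, and $O'$ the reflection along $e_j$. Then $\|O-O'\|_{\rm op}\le C\sqrt{p_j}$. The map $O$ preserves both $\Pi X$ and the law of $X$, while $f^*(O'X)=-f^*(X)$. Hence
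$$\mathbb E(f^*\mid\Pi X)=\tfrac12\mathbb E\big[f^*(OX)-f^*(O'X)\mid\Pi X\big].$$
It follows that $\operatorname{dep}(W)\le\Pr(f^*(OX)\ne f^*(O'X))$. Two Gaussian linear forms differ in sign with probability proportional to the angle between them, so this is at most $Ck\sqrt{p_j}$.

For (16), put $a=\beta/n\le1/8$ and $\bar y=\mathbb E(f^*\mid WX)$. Given $WX$, the variable $Y-\bar y$ is sub-Gaussian with variance proxy $2$. Therefore
$$\mathbb E\big[e^{a(2Yf_w-f_w^2)}\mid WX\big]\le e^{2a\bar yf_w-af_w^2/2}\le e^{2a\bar y^2}\le1+4a\bar y^2 .$$
Take expectations and multiply over the $n$ observations. ∎

**Step 1: A barrier.** Let $\mathsf N(W)$ be either the minimum or the maximum of $\|W_j\|$ over $j\in S$. For $0<r_1\le r_2$, define
$$\psi=\max\{\chi(\mathsf N/r_1-1),\ \chi(2-s_{\min}/r_2)\},$$
where $\chi$ clips its argument to $[0,1]$. This function is $(1/r_1)$-Lipschitz, and
$$\psi<1\iff\mathsf N<2r_1\text{ and }s_{\min}>r_2,\qquad \psi>0\iff\mathsf N>r_1\text{ or }s_{\min}<2r_2 .$$

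In each case we arrange that $\operatorname{dep}=o(1)$ on $\{\psi<1\}$. It then suffices to show that $\psi(w_t)$ does not reach one by time $T$. Except in case (c2), we also have $\beta\le n/8$ and $\beta\operatorname{dep}=O(1)$ on $\{\psi<1\}$. Then (16) gives
$$\mathbb E_{\rm data}\,\tilde\pi(E)\le C\nu(E)\qquad\text{for every fixed }E\subseteq\{\psi<1\}.\tag{17}$$

**Step 2: Concave penalties.** Here $Z\ge c$ with probability tending to one. We first note that if $\nu(\|W_j\|\ge r)\ge a$, then
$$\nu\big(s_{\min}<cr\sqrt{ad}\big)\le me^{-cad}.\tag{18}$$
Indeed, consider the spherical caps of radius $1/(2\sqrt m)$ around the $m$ coordinate vectors. By Chernoff's bound, outside an event of the stated probability, each cap contains the directions of at least $cad$ columns of norm at least $r$. Group these columns into disjoint $m$-tuples, with one column from each cap. Each tuple has least singular value at least $r/2$, which proves (18).

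For (a), let $\mathsf N$ be the minimum, and take $r_2=d^{-\eta}/\log^2d$ and $r_1=r_2/\log^2d$. On $\{\psi<1\}$, Lemma A.5 gives $\operatorname{dep}\le C/\log^2d$.

Direct integration gives $\nu(\|W_j\|\ge r_2)\ge c\kappa/r_2$. By (18), $\nu(s_{\min}<2r_2)\le me^{-c\log^2d}$. By independence and Lemma A.3(i), $\nu(\mathsf N>r_1)\le d^{-k+o(1)}$. Lemma A.1(ii) and (17) now bound the hitting probability by
$$o(1)+Td^{-k+2\eta+o(1)}=o(1).$$

For (b), let $\mathsf N$ be the maximum, and take $r_1=\kappa$ and $r_2=\kappa d^{1/4}$. On $\{\psi<1\}$, we have $\operatorname{dep}\le Cd^{-k/2}$.

By (5), $\nu(\|W_j\|\ge\kappa\tau/2)\ge c$, so (18) gives $\nu(s_{\min}<2r_2)\le me^{-cd}$. Since $q=\kappa^{m+1}$ beyond $\kappa$,
$$\nu(\mathsf N>\kappa)\le\kappa d^{o(1)},\qquad\nu(\kappa<\mathsf N<2\kappa)\le\kappa^{m+1}d^{o(1)}.$$
The hitting probability is thus at most $o(1)+T\kappa^{m-1}d^{o(1)}=o(1)$.

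**Step 3: Convex penalties.** Under $\nu$, the matrix $W$ is log-concave. By symmetry, its columns are centered and uncorrelated, with a common covariance $\Sigma$. Thus $\tilde W=\Sigma^{-1/2}W$ is isotropic and log-concave, and it has the same row space as $W$. We define $\psi$ using $\tilde W$, with $\mathsf N$ the maximum and $r_2=\sqrt d/8$.

We first check that the relevant scales are polynomial. Let $Q=\beta(\Psi+\alpha\|W\|^2)$. Integration by parts gives $\mathbb E_\nu\langle W,\nabla Q\rangle=md$. Since $\Psi$ is convex and even, $\langle W,\nabla\Psi\rangle\ge0$. Hence $\mathbb E_\nu\|W\|^2\le md/(2\alpha\beta)$.

For a unit direction $e$, integration by parts also gives $\mathbb E_\nu[\langle e,W\rangle\,\partial_eQ]=1$. Cauchy–Schwarz and the assumed gradient bound imply $\lambda_{\min}(\Sigma)\ge d^{-C}$. So $\psi$ is $d^C$-Lipschitz in $W$.

With probability tending to one, $\mathbb P_n\|X\|^2\le d^2$. With $\nu$-probability at least $1/2$, the hidden parameters have norm at most $d^C$. On these events, $\beta\,\mathbb P_nf_w^2\le1$ whenever the output layer has norm at most $d^{-C'}$, for a suitable $C'$. That layer is an independent Gaussian vector of fixed dimension and variance at most $d^C$. Lemma A.1(i) therefore gives $Z\ge d^{-C''}$.

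We use two facts about log-concave laws. A centered log-concave variable of unit variance exceeds $t$ in absolute value with probability at most $Ce^{-ct}$. An isotropic log-concave vector in $\mathbb R^d$ has norm in $[\sqrt d/2,\,3\sqrt d/2]$ with probability at least $1-Ce^{-c\sqrt d}$ (Guédon & Milman, 2011).

Apply the second fact to $\tilde W^\top e$, for $e$ in a $1/10$-net of the unit sphere of $\mathbb R^m$. It gives $s_{\min}(\tilde W)\ge\sqrt d/4$ outside an event of probability $Ce^{-c\sqrt d}$. Together with the first fact,
$$\nu(\psi>0)\le Ce^{-cr_1}.$$
On $\{\psi<1\}$, Lemma A.5 gives $\operatorname{dep}\le C(r_1^2/d)^k$.

In case (c1), take $r_1=d^{\eta/(4k)}$. Then $\beta\operatorname{dep}\le Cd^{-\eta/2}$ on $\{\psi<1\}$, so (17) applies. The hitting probability is at most
$$o(1)+d^CTe^{-cr_1}=o(1).$$

In case (c2), take $r_1=d^{(1-\eta)/2}$, so that $\operatorname{dep}\le Cd^{-k\eta}$ on $\{\psi<1\}$. By Markov's inequality, $\mathcal L_n(0)\le\log d$ with probability tending to one, and then $\tilde\pi\le e^{\beta\log d}\nu$. The hitting probability is at most
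$$o(1)+d^CTe^{\beta\log d-cr_1}=o(1).$$

**Step 4: Selection.** In the cases listed, $Z\ge c$ with probability tending to one. For (c1), this follows from Lemma A.1(i), because bounded $\sigma$ makes $|f_w|$ at most a constant times the norm of the output layer.

Let $\tilde S$ be a permutation-equivariant rule. Since $\nu$ is exchangeable, $\nu(\tilde S=S)\le\binom dk^{-1}$. Lemma A.1(i) and (17) give, at any time $t\le T$,
$$\Pr(\tilde S=S)\le o(1)+C\binom dk^{-1}\to0.\qquad ∎$$

## References

- Abbe, E., Boix-Adserà, E. & Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.
- Abbe, E., Kamath, P., Malach, E., Sandon, C. & Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A. & Zhang, S. (2022). Towards a theory of non-log-concave sampling. *COLT*.
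- Barak, B., Edelman, B., Goel, S., Kakade, S., Malach, E. & Zhang, C. (2022). Hidden progress in deep learning. arXiv:2207.08799.
- Ben Arous, G., Gheissari, R. & Jagannath, A. (2020). Algorithmic thresholds for tensor PCA. *Ann. Probab.*
- Candès, E., Wakin, M. & Boyd, S. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*
- Castillo, I., Schmidt-Hieber, J. & van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.*
- Dalalyan, A. & Tsybakov, A. (2012). Sparse regression learning by aggregation and Langevin Monte-Carlo. *J. Comput. System Sci.*
- Dinh, V. & Ho, L. (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*.
- Edelman, B., Goel, S., Kakade, S., Malach, E. & Zhang, C. (2023). Pareto frontiers in neural feature learning. arXiv:2309.03800.
- Fan, J. & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*.
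- Feng, J. & Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.
- Freeman, C. D. & Bruna, J. (2017). Topology and geometry of half-rectified network optimization. *ICLR*.
- Fukushima, M., Oshima, Y. & Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.
- Guédon, O. & Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *GAFA*.
- Holley, R., Kusuoka, S. & Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Joshi, N., Misiakiewicz, T. & Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
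- Kou, Y., Chen, Z., Gu, Q. & Kakade, S. (2024). Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. arXiv:2404.12376.
- Kuditipudi, R. et al. (2019). Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*.
- Liskevich, V. & Perelmuter, M. (1995). Analyticity of submarkovian semigroups. *Proc. AMS*.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. & Wu, D. (2024). Locally stationary distributions. *FOCS*.
- Loh, P.-L. & Wainwright, M. (2017). Support recovery without incoherence. *Ann. Statist.*
- Luo, B. & Halabi, S. (2025). Sparse-input neural network using group concave regularization. arXiv:2307.00344.
- Lyons, T. & Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*.
- Ruan, F., Liu, K. & Jordan, M. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.
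- Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.
- Sun, Y., Song, Q. & Liang, F. (2022). Consistent sparse deep learning: theory and computation. *JASA*.
- Tsikouras, N., Pantis, Y., Mitliagkas, I. & Tzamos, C. (2025). A derandomization framework for structure discovery. arXiv:2510.19382.
- Yang, Y., Wainwright, M. & Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*
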